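\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Complexity of Mean-Variance Policy Iteration\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the running time of the policy iteration algorithm of \cite{Xia20}, which optimizes the long-run mean minus $\beta$ times the steady-state variance in an ergodic Markov decision process (MDP). The algorithm has been expected to converge like classical policy iteration. We prove that this is false in the worst case and true after a random perturbation. Consider MDPs with $S$ states, two actions, three reward values, and transition probabilities arbitrarily close to uniform. Classical policy iteration solves them in $O(S\log S)$ iterations. The mean-variance algorithm can need $2^{\Omega(S)}$ iterations from almost every initial policy, and predicting its output is PSPACE-complete. However, if the single number $\beta$ is randomly perturbed, the expected number of iterations exceeds the classical bound by only an additive term. This term is nearly linear in the number of states, the distribution mismatch coefficient, and the inverse size of the perturbation. For the variant that solves each auxiliary MDP exactly, the bound is independent of the transition law, and it is tight for two actions. We also prove a polynomial bound for random rewards under a mixing condition alone.
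\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) are usually optimized for an expected reward. When fluctuations also matter, as for the power output of a wind farm, a standard criterion is the long-run mean minus $\beta$ times the steady-state variance \citep{Filar89,Sobel94}. Dynamic programming does not apply to this criterion. \cite{Xia20}, extending \cite{Xia16}, derives a performance difference formula for it and obtains a simple algorithm: freeze the mean of the current policy inside the variance, make one step of classical policy iteration, and recompute the mean. The criterion increases at every iteration, and the reported experiments typically stop after four to seven iterations. Speed is the main reason given for preferring this algorithm to gradient methods. That paper argues that the algorithm should converge like classical policy iteration, and leaves its complexity open.

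One line of research develops the same idea further. \cite{Zhang21} alternate between updating the mean and solving a standard MDP in a discounted setting. \cite{XiaMa23} describe this nested iteration for the long-run criterion. They also give a global algorithm, with a bound on the number of auxiliary MDPs that is linear in the number of policies. To our knowledge, neither iteration has a known polynomial bound for exact termination, even on MDPs where classical policy iteration is provably fast.

A second line of research concerns classical policy iteration itself. It is strongly polynomial for a fixed discount factor \citep{Ye11,Hansen13,Scherrer16}, and for average-reward models that reduce to this case \citep{Feinberg13}. Without such a condition it can take exponential time \citep{Fearnley10}, even on deterministic MDPs \citep{Zhong26}, and small perturbations do not make it polynomial \citep{Christ23}. Predicting the run of a single-switch version is PSPACE-complete \citep{Fearnley15}. These lower bounds rely on long effective horizons. They do not tell us whether the variance term has a cost of its own.

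In this paper, we determine that cost. In the worst case it is exponential, even when every transition probability is within an arbitrarily small fixed relative error of $1/S$ (Theorem~\ref{thm:exp}). On the same class, the algorithm can carry out any polynomial-space computation (Theorem~\ref{thm:pspace}). Both phenomena require a finely tuned weight. When $\beta$ alone is random, the variance term adds only a polynomial number of iterations to the classical bound, provided that the stationary distributions of different policies are within polynomial factors of one another. The nested iteration needs no such proviso (Theorem~\ref{thm:weight}), and our bound for it is tight (Theorem~\ref{thm:tight}). When the rewards are random, fast mixing suffices (Theorem~\ref{thm:rewards}).

Several ideas come from elsewhere. The perturbation models follow the smoothed analysis of \cite{Spielman04}. Driving a convergent threshold network by a binary counter is an idea used by \cite{Orponen96}. The new difficulty here is that all feedback must pass through one number, the mean. Our evaluation of formulas by monotone maps is a version of the planar constructions of \cite{Barrington98}. Theorem~\ref{thm:weight} is a quantitative relative of results on generic linear perturbations \citep{Drusvyatskiy16}, and Theorem~\ref{thm:rewards} uses an isolation argument in the spirit of \cite{Beier06}.

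Section~\ref{sec:model} describes the model and the algorithms. Section~\ref{sec:worst} proves the worst-case results, and Section~\ref{sec:smooth} proves the bounds under perturbation. Section~\ref{sec:example} gives an example attaining the bound for the nested iteration. Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}

Consider an MDP with $S$ states and at most $A\ge2$ actions per state. The transition probabilities are $p^a(i,j)$ and the rewards are $r(i,a)$. Let $R$ be the difference between the largest and the smallest reward. Let $\mathcal D$ be the set of stationary deterministic policies, so $|\mathcal D|\le A^S$.

\begin{assumption}
Every $d\in\mathcal D$ induces an irreducible Markov chain.
\end{assumption}

Let $\pi^d$ be the stationary distribution under $d$. For a reward function $f$, put $J_f^d=\sum_i\pi^d(i)f(i,d(i))$. A \emph{performance potential} is a solution $g$ of the Poisson equation
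\[
g(i)+J_f^d=f(i,d(i))+\sum_jp^{d(i)}(i,j)g(j).
\]
The \emph{advantage} of a state-action pair is
\[
Q_f^d(i,a)=f(i,a)+\sum_jp^a(i,j)g(j)-g(i)-J_f^d .
\]
Averaging with $\pi^{d'}$ gives the classical difference formula
\begin{equation}\label{eq:classical}
J_f^{d'}-J_f^d=\sum_i\pi^{d'}(i)\,Q_f^d(i,d'(i)).
\end{equation}

A \emph{Howard step} for $f$ at $d$ selects an action of maximal advantage in every state. It keeps $d(i)$ when possible and resolves other ties by a fixed order. By (\ref{eq:classical}), the step leaves $d$ unchanged if and only if $d$ maximizes $J_f^d$. Classical policy iteration repeats Howard steps for a fixed $f$.

Write $\mu_d=J_r^d$ and $\omega_d=J_{r^2}^d$. For a weight $\beta>0$, the mean-variance criterion is
\[
J^d=\mu_d-\beta(\omega_d-\mu_d^2).
\]
The algorithm of \cite{Xia20} is as follows.

\begin{algorithm}[htbp]
\caption{Mean-variance policy iteration.}
\begin{algorithmic}[1]
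\State choose $d_0\in\mathcal D$ and set $t=0$;
\Repeat
\State obtain $d_{t+1}$ by one Howard step at $d_t$ for the reward $r-\beta(r-\mu_{d_t})^2$;
\State set $t=t+1$;
\Until{$d_t=d_{t-1}$}
\end{algorithmic}
\end{algorithm}

We call the nested variant \emph{Algorithm~2}. In line~3 it repeats Howard steps, with $\mu_{d_t}$ frozen, until the policy is optimal for that reward. We count only the iterations that change the policy. Let $T_1$ and $T_2$ be the largest numbers of iterations of the two algorithms over all initial policies.

Two parameters describe the transition law:
\[
\kappa=\max_{d,d',i}\frac{\pi^d(i)}{\pi^{d'}(i)},\qquad
\tau=\Big(\sum_j\min_{i,a}p^a(i,j)\Big)^{-1}.
\]
The \emph{mismatch coefficient} $\kappa$ is always finite. The \emph{Doeblin time} $\tau$ may be infinite. The next lemma is the action elimination argument of \cite{Ye11}, written in terms of $\kappa$.

\begin{lemma}\label{lem:classical}
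For every reward $f$, a Howard step closes at least a fraction $1/\kappa$ of the gap $\max_{d'}J_f^{d'}-J_f^d$. Classical policy iteration makes at most $SA(1+\kappa\ln(\kappa S))$ iterations.
\end{lemma}

\begin{proof}
Let $d^*$ be optimal, let $d'$ be the result of the step, and put $q(i)=\max_aQ_f^d(i,a)\ge0$. By (\ref{eq:classical}), the step gains $\sum_i\pi^{d'}(i)q(i)$, while the gap is at most $\sum_i\pi^{d^*}(i)q(i)$. This proves the first claim.

The gap of $d$ also equals $\sum_i\pi^d(i)|Q_f^{d^*}(i,d(i))|$. If it is $G>0$, some pair $(i,d(i))$ contributes at least $G/S$. Every policy using this pair has gap at least $G/(\kappa S)$. After $\lfloor\kappa\ln(\kappa S)\rfloor+1$ steps the gap is smaller than this, so the pair is never used again. There are at most $SA$ pairs.
\end{proof}

Next, we separate the weight from the rest of the model. Put
\[
c=\frac1{2\beta},\qquad f_z=2zr-r^2,\qquad L_d(z)=J^d_{f_z}=2z\mu_d-\omega_d,\qquad V(z)=\max_{d}L_d(z).
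\]
The functions $L_d$ and $V$ do not depend on $\beta$. We also define
\[
z_d=\mu_d+c,\qquad H_d=J^d/\beta+c^2=z_d^2-\omega_d,\qquad \Gamma_d=V(z_d)-L_d(z_d).
\]
Since $r-\beta(r-\mu_d)^2=\beta f_{z_d}-\beta\mu_d^2$, an iteration at $d$ consists of Howard steps for $f_{z_d}$. Expanding the square gives the difference formula of \cite{Xia20} in the form
\begin{equation}\label{eq:diff}
H_{d'}-H_d=L_{d'}(z_d)-L_d(z_d)+(\mu_{d'}-\mu_d)^2 .
\end{equation}
Along a run, we abbreviate the subscript $d_t$ to $t$. Lemma~\ref{lem:classical} and (\ref{eq:diff}) give, for Algorithm~1,
\begin{equation}\label{eq:progress}
H_{t+1}-H_t\ge\Gamma_t/\kappa+(\mu_{t+1}-\mu_t)^2 .
\end{equation}
For Algorithm~2 the same inequality holds with $\kappa$ replaced by $1$. The policy changes only if $\Gamma_t>0$. Hence no policy is repeated, and $T_1,T_2\le A^S$.

\section{Worst-Case Complexity}\label{sec:worst}

Throughout this section, $\beta>0$ and $0<\varepsilon\le1/4$ are arbitrary fixed rational numbers.

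\begin{definition}
An MDP is \emph{$\varepsilon$-uniform} if each state has at most two actions, all rewards lie in $\{-1,0,1\}$, and every transition probability lies between $(1-\varepsilon)/S$ and $(1+\varepsilon)/S$.
\end{definition}

Such an MDP has $\kappa\le(1+\varepsilon)/(1-\varepsilon)$ and $\tau\le1/(1-\varepsilon)$. By Lemma~\ref{lem:classical}, classical policy iteration needs $O(S\log S)$ iterations on it, for any reward function.

\subsection{Simulation of Threshold Networks}

A \emph{network} has units $1,\dots,N$. Unit $i$ has a mass $m_i\ge0$, a bias $b_i$, a margin $e_i>0$, and weights $w_{ij}$ for $j<i$. All these numbers are rational. For a configuration $x\in\{0,1\}^N$ and a number $y$, the \emph{field} of unit $i$ is
\[
h_i(x,y)=m_iy+b_i+\sum_{j<i}w_{ij}x_j .
\]
A \emph{step} at $(x,y)$ simultaneously turns on the units with positive field and turns off the others. The pair $(x,y)$ is \emph{safe} if $|h_i(x,y)|>e_i$ for every $i$. The network is \emph{$\delta$-weak} if $|w_{ij}|\le\delta e_j$ for all $j<i$. We write $y(x)=\sum_im_ix_i$ for the total mass that is on.

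Let $K\ge0$ and $S=2N+K+3$, and suppose that the network is $(\varepsilon/S)$-weak. We build an MDP with the following states:
\begin{itemize}
\item three \emph{reward states} $o_{-1},o_0,o_1$, with rewards $-1,0,1$ and only action $0$;
\item two states $i^+,i^-$ for each unit $i$;
\item $K$ \emph{reset states} $v_1,\dots,v_K$.
\end{itemize}
The last two kinds have reward $0$ and actions $0$ and $1$. The transition probabilities are $p^a(s,s')=1/S+a\,\Delta(s,s')$, where $\Delta(s,\cdot)=0$ at the reward states. Writing $[s]$ for the unit mass at $s$, we set
\begin{align*}
\Delta(v_k,\cdot)={}&\xi\big([o_1]+[o_{-1}]-2[o_0]\big),\\
\Delta(i^\pm,\cdot)={}&\eta m_i\big([o_1]-[o_{-1}]\big)+\theta_i^\pm\big(2[o_0]-[o_1]-[o_{-1}]\big)\\
&+\sum_{j<i}\frac{w_{ij}}{2e_j}\big([j^+]-[j^-]\big)+\xi\sum_{k=1}^K\big([v_k]-[o_0]\big),
\end{align*}
where
\[
\xi=\frac{\varepsilon}{2S^2},\qquad \lambda=\frac{16\beta\eta^2}{S},\qquad
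\theta_i^\pm=\frac{\lambda(b_i\pm e_i)-2\eta m_i}{2\beta}.
\]
We choose a rational $\eta>0$ so small that, for every $i$,
\begin{equation}\label{eq:eta}
\eta m_i+2|\theta_i^\pm|\le\frac{\varepsilon}{2S},\qquad
4\beta\eta m_i+\lambda(|b_i|+e_i)\le\frac{\beta\xi^2}{2}.
\end{equation}
Every row of $\Delta$ sums to zero, and every entry is at most $\varepsilon/S$ in absolute value. The MDP is therefore $\varepsilon$-uniform. It can be written down in polynomial time.

Let $d_x$ be the policy that takes action $x_i$ at both $i^+$ and $i^-$, and action $0$ elsewhere. The policy that takes action $0$ everywhere is called the \emph{zero policy}.

\begin{lemma}\label{lem:simulate}
The MDP has the following properties.
\begin{enumerate}
\item[(a)] The mean of $d_x$ is $4\eta\,y(x)/S$.
\item[(b)] Suppose that $(x,y)$ is safe and that the step at $(x,y)$ gives $x'$. Then the Howard step at $d_x$ with frozen mean $4\eta y/S$ gives $d_{x'}$.
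\item[(c)] If a policy takes action $1$ at some reset state, one iteration of Algorithm~1 turns it into the zero policy.
\end{enumerate}
No ties occur in (b) or (c).
\end{lemma}

\begin{proof}
For a policy $d$ and a reward $f$ that depends only on the state, consider the equations
\[
g(s)=f(s)+d(s)q(s),\qquad q(s)=\sum_{s'}\Delta(s,s')g(s').
\]
They are triangular and have a unique solution. This $g$ solves the Poisson equation with $J_f^d=\frac1S\sum_sg(s)$. The advantage of action $1$ at $s$ exceeds that of action $0$ by $q(s)$.

Take $f=r$ and $d=d_x$. Induction on $i$ gives $g(i^+)=g(i^-)=2\eta m_ix_i$, and (a) follows.

Now freeze the mean at $u$. Up to an additive constant, the reward is $f=(1+2\beta u)r-\beta r^2$. Thus $q(v_k)=-2\beta\xi<0$. If $d$ takes action $1$ at exactly $k_d$ reset states, then
\begin{equation}\label{eq:q}
q(i^\pm)=4\beta\eta m_iu+\lambda(b_i\pm e_i)+\sum_{j<i}\frac{w_{ij}}{2e_j}\big(g(j^+)-g(j^-)\big)-2\beta\xi^2k_d .
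\end{equation}
In particular, $q(j^+)-q(j^-)=2\lambda e_j$. For $d=d_x$ this gives $g(j^+)-g(j^-)=2\lambda e_jx_j$. With $u=4\eta y/S$, equation (\ref{eq:q}) becomes
\[
q(i^\pm)=\lambda\big(h_i(x,y)\pm e_i\big).
\]
At a safe pair both numbers have the sign of $h_i(x,y)$, which proves (b).

For (c), put $B=2\beta\xi^2k_d$, where $k_d\ge1$. Since $|u|\le1$, the first two terms of (\ref{eq:q}) total at most $B/4$ in absolute value, by (\ref{eq:eta}). If $|q(j^\pm)|\le2B$ for all $j<i$, the sum is at most $N\cdot\frac{\varepsilon}{2S}\cdot4B\le B/4$ in absolute value. By induction, $-3B/2\le q(i^\pm)\le-B/2$ for every $i$. Every state therefore selects action $0$.
\end{proof}

We now speak of running the two algorithms on a network, starting from $x=0$. An iteration of Algorithm~1 makes one step at $(x,y(x))$. An iteration of Algorithm~2 freezes $y=y(x)$ and makes steps until the configuration is stable. If all steps are made at safe pairs, Lemma~\ref{lem:simulate} shows that the MDP follows the same run.

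\subsection{An Exponential Lower Bound}

We construct a \emph{counter} with levels $k=1,\dots,n$. Let $M\ge17$ be an odd integer. Level $k$ has three units of mass $M^k$, called its trigger, latch and release. Let $\ell_k\in\{0,1\}$ be the state of its latch, and define
\[
W_k=3\sum_{j=1}^kM^j,\qquad y_k=y-3\sum_{j>k}M^j\ell_j .
\]
Thus $W_k$ is the total mass of the first $k$ levels, and $W_{k-1}\le M^k/5$. The fields at level $k$ are
\begin{align*}
\text{trigger:}\quad&M^k\big(y_k-W_{k-1}+\tfrac12\big),\\
\text{latch:}\quad&M^k\big(y_k-\tfrac12M^k\big),\\
\text{release:}\quad&M^k\big(y_k-\tfrac32M^k\big).
\end{align*}
We order the units by decreasing level. The latch of level $k$ has margin $M^{2k}/4$, and the other units have margin $1$. The only nonzero weights are $-3M^{j+k}$, from the latch of level $j$ to the units of level $k<j$. Hence the counter is $(12/M)$-weak. Table~\ref{tab:counter} shows its run for $n=2$.

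\begin{table}[htbp]
\centering\small
\caption{Algorithm~1 on the counter with two levels.}\label{tab:counter}
\begin{tabular}{lcccccccccc}
\toprule
Iteration&0&1&2&3&4&5&6&7&8&9\\
\midrule
Level 2&000&000&000&000&100&110&111&111&111&111\\
Level 1&000&100&110&111&111&111&000&100&110&111\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:counter}
Under either algorithm, all units of the counter are on for the first time after $t_n=3(2^n-1)$ iterations, and they then stay on. Every step is made at a safe pair. The pair remains safe, with the same signs of the fields, if $y$ is changed by at most $1/8$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. We also prove that, at every step,
\begin{equation}\label{eq:avoid}
\text{each $y_k$ is an integer outside the open interval }(W_{k-1},M^k).
\end{equation}
Call the levels below $n$ the inner counter. Two facts follow from the definition of the fields.
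\begin{enumerate}
\item[(i)] If all inner units are on and $y_{n-1}\ge W_{n-1}$, then $y_k\ge W_k$ for all $k<n$, and the inner units stay on.
\item[(ii)] If $y_{n-1}\le-1$, then $y_k\le-1$ for all $k<n$, and the inner units turn off.
\end{enumerate}

While level $n$ is off, $y=y_{n-1}$ is the inner mass that is on. It is less than $W_{n-1}$ until all inner units are on. So the inner counter runs alone for $t_{n-1}$ iterations. The next three iterations of Algorithm~1 are as follows.
\begin{enumerate}
\item We have $y=W_{n-1}$. The trigger of level $n$ turns on, and (i) applies.
\item We have $y=W_{n-1}+M^n$. The latch turns on, and (i) applies.
\item We have $y=W_{n-1}+2M^n$ and $y_{n-1}=W_{n-1}-M^n$. The release turns on, and (ii) applies.
\end{enumerate}
Algorithm~2 differs in one respect. The second of these iterations continues with $y_{n-1}=W_{n-1}-2M^n$, so (ii) already turns the inner units off. In the third iteration $y=2M^n$, the release turns on, and (ii) applies again.

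In both cases, level $n$ is now on and the inner counter is off. From then on $y\ge3M^n$, level $n$ stays on, and $y_{n-1}$ is again the inner mass that is on. The inner counter repeats its run. Hence $t_n=2t_{n-1}+3$. The values listed above, together with the induction hypothesis, also prove (\ref{eq:avoid}).

Since $M$ is odd, every threshold is a half-integer, so its distance from $y_k$ is at least $1/2$. By (\ref{eq:avoid}), the distance is at least $0.3M^k$ for the latch. Finally, $\frac38M^k>1$ and $M^k(0.3M^k-\frac18)>M^{2k}/4$. These inequalities give the claims about safety.
\end{proof}

\begin{theorem}\label{thm:exp}
For every $n\ge1$, one can construct in time polynomial in $n$ an $\varepsilon$-uniform MDP with $S=7n+3$ states such that $T_1,T_2\ge3(2^n-1)$. Algorithm~1 makes at least this many iterations from all but a fraction $2^{-n}$ of the initial policies.
\end{theorem}

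\begin{proof}
Take the counter with $N=3n$ units, and let $K=n$. Let $M$ be the least odd integer with $M\ge12S/\varepsilon$. By Lemmas~\ref{lem:simulate} and~\ref{lem:counter}, both algorithms make $t_n$ iterations from the zero policy. All but a fraction $2^{-n}$ of the policies take action $1$ at some reset state, and Algorithm~1 moves from each of them to the zero policy.
\end{proof}

\subsection{PSPACE-Completeness}

The counter can also act as the clock of an exponentially long computation. The computation that we use is a composition of nondecreasing maps.

\begin{lemma}\label{lem:maps}
Given a quantified Boolean formula with $k$ variables, put $P=2k+2$. There are nondecreasing maps $F_0,F_1,\dots$ from $\{0,\dots,P\}$ to itself with the following properties. The map $F_t$ is computable in polynomial time from the formula and the binary expansion of $t$. It is the identity for $t\ge3\cdot2^k-1$. Applied in order, the maps send every point to $P$ if the formula is true, and to $0$ otherwise.
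\end{lemma}

\begin{proof}
Relabel the points as $-k-1,\dots,k+1$. Number the variables from the innermost quantifier outwards. For $0\le j\le k$ and each assignment of the variables with index above $j$, we build a word of nondecreasing maps. The word fixes every point $p$ with $|p|>j+1$. It sends $0$ to $j+1$ if the remaining formula is true, and to $-j-1$ otherwise.

For $j=0$, the word is a single map that moves $0$ to $1$ or $-1$ and fixes the other points. For $j\ge1$ with an existential quantifier, apply the following in order:
\begin{enumerate}
\item the word for the value $0$ of variable $j$;
\item the map sending $j$ to $j+1$ and each of $-j,\dots,j-1$ to $0$;
\item the word for the value $1$ of variable $j$;
\item the map sending $\pm j$ to $\pm(j+1)$.
\end{enumerate}
Points not mentioned are fixed. If the first subformula is true, the point $0$ reaches $j+1$ in part~2 and stays there. Otherwise it returns to $0$, and the second subformula decides. For a universal quantifier, use the mirror image of the map in part~2.

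The word has length $3\cdot2^j-2$, and any of its letters can be found by descending the recursion. Take $j=k$, put the constant map to $0$ in front, and append identity maps.
\end{proof}

\begin{theorem}\label{thm:pspace}
The following problem is PSPACE-complete: given an $\varepsilon$-uniform MDP and a state $s$, decide whether Algorithm~1, started at the zero policy, returns a policy that takes action $1$ at $s$.
\end{theorem}

\begin{proof}
The algorithm can be simulated in polynomial space. For hardness, we reduce from the truth of quantified Boolean formulas, which is PSPACE-complete \citep{Stockmeyer73}. Take the maps of Lemma~\ref{lem:maps}. Our network consists of a counter, a circuit and a register, in this order. The number of its units will not depend on the parameter $\delta$ below, so we can set $\delta=\varepsilon/S$.

\emph{The counter.} It has $n=k+1$ levels, and $M$ is the least odd integer with $M\ge12/\delta$. Let $x^t$ be its configuration at time $t$. The recursion in Lemma~\ref{lem:counter} computes $x^t$ from $t$, and $\min(t,t_n)$ from $x^t$, in polynomial time. Neither computation depends on $M$. Note that $F_t$ is the identity for $t\ge t_n$.

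\emph{The circuit.} We can therefore construct a Boolean circuit of polynomial size that takes $x^t$ and a binary number $\sigma\le t_n$ as inputs, and returns $x^{t+\sigma}$ together with the bits
\[
\chi_{p,i}=\mathbf 1\{F_t(p)<i\},\qquad 0\le p\le P,\quad 1\le i\le P .
\]
By inserting copy gates, arrange it in $D$ layers, each reading only the preceding layer, with all outputs in the last one. Then fix the input $\sigma$ to $\min(D,t_n)$.

Each gate becomes a unit of mass $0$. An AND, NOT or copy gate in layer $l$, with inputs $a$ and possibly $b$, has field $(\delta/4)^l$ times $a+b-\frac32$, $\frac12-a$ or $a-\frac12$, respectively. Fixed inputs are absorbed into the bias. Its margin is $\frac14(\delta/4)^l$. These fields always exceed their margins in absolute value, and the weights satisfy the condition of $\delta$-weakness. At time $t+D$, the last layer holds $x^{t+D}$ and the bits describing $F_t$.

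\emph{The register.} It has $P$ units, each with mass $\nu$ and margin $\nu^2/4$. Here $1/\nu$ is the least integer such that $\nu P\le1/8$ and $\nu M^n\le(\delta/4)^{D+1}$. Let $\hat x_j$ be the output of the circuit for counter unit $j$. Register unit $i$ has field
\[
\nu\Big(y-\sum_jm_j\hat x_j\Big)-\nu^2\Big(\sum_p\chi_{p,i}-\frac12\Big).
\]
At $y=y(x)$ this is always $\nu^2$ times a half-integer, so it exceeds the margin in absolute value. The choice of $\nu$ makes the whole network $\delta$-weak. The register changes $y$ by at most $1/8$, so the counter runs as in Lemma~\ref{lem:counter}. Thus all steps are made at safe pairs.

Let $p_t$ be the number of register units that are on at time $t$. At time $t+D$, the outputs $\hat x_j$ cancel the mass of the counter exactly. The field of register unit $i$ is then
\[
\nu^2\Big(p_{t+D}-\#\{p:F_t(p)<i\}+\tfrac12\Big).
\]
Since $F_t$ is nondecreasing, this is positive if and only if $F_t(p_{t+D})\ge i$. Hence $p_{t+D+1}=F_t(p_{t+D})$ for all $t\ge0$.

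By Lemma~\ref{lem:maps}, the register ends entirely on if the formula is true, and entirely off otherwise. All numbers have polynomial length. Apply Lemma~\ref{lem:simulate}, and let $s$ be a state representing a register unit.
\end{proof}

\noindent\textbf{Remark~1.} Deciding whether some policy has $J^d$ above a given number is in NP, since a policy can be guessed and evaluated. Unless $\mathrm{NP}=\mathrm{PSPACE}$, predicting where Algorithm~1 stops is therefore harder than this global decision problem.

\section{Complexity under Random Perturbations}\label{sec:smooth}

In this section, we show that long runs are unstable. Recall that $T_1$ and $T_2$ are maxima over initial policies. The bounds therefore hold even if the initial policy is chosen after the perturbation is known. All constants hidden in $O(\cdot)$ are absolute.

\subsection{A Random Weight}

Fix an arbitrary MDP. Let $\beta$ be uniformly distributed on $[\beta_0,(1+\sigma)\beta_0]$, where $\beta_0>0$ and $0<\sigma\le1$. Then $c=1/(2\beta)$ is at most $c_0=1/(2\beta_0)$, and its density is at most
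\[
\phi=8\beta_0/\sigma .
\]
Adding a constant to all rewards changes neither algorithm, so we assume that the rewards lie in $[0,R]$.

By (\ref{eq:progress}), an iteration with a small gain starts at a policy with a small $\Gamma_d$. There may be exponentially many such policies. We show that their means occupy few short intervals, at every scale. For $w>0$, divide $[0,R]$ into \emph{bins} $[jw,(j+1)w)$, $0\le j\le\lfloor R/w\rfloor$. A bin is \emph{active} if it contains the mean of a policy with $\Gamma_d\le w^2$.

\begin{lemma}\label{lem:bins}
For every $w>0$, the expected number of active bins is at most $2+12\phi R$.
\end{lemma}

\begin{proof}
If $w>R$ there is only one bin, so assume $w\le R$. For $j\ge-2$, define
\[
\zeta_j=\sup\{z:\ V(z)-L_d(z)\le w^2\text{ for some $d$ with }\mu_d<(j+1)w\},
\]
and put $u_j=\zeta_j-jw$. These numbers lie in $[-\infty,\infty]$ and do not depend on $c$. Since $\zeta_j$ is nondecreasing,
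\begin{equation}\label{eq:down}
u_j\ge u_{j-2}-2w .
\end{equation}

Suppose that bin $j$ is active because of the policy $d$. Then $z_d\le\zeta_j$, so $c\le u_j$. Take any $d'$ and $z$ with $\mu_{d'}<(j-1)w$ and $V(z)-L_{d'}(z)\le w^2$. We have
\[
L_d(z)-L_{d'}(z)\le w^2,\qquad L_{d'}(z_d)-L_d(z_d)\le w^2 .
\]
Adding gives $(\mu_d-\mu_{d'})(z-z_d)\le w^2$, and hence $z\le z_d+w$. Therefore $\zeta_{j-2}\le c+(j+2)w$. We have shown that
\[
u_{j-2}-4w\le c\le u_j .
\]

Thus an active index $j$ either satisfies $u_{j-2}-4w\le c\le u_{j-2}$, or is an \emph{upcrossing}, meaning that $u_{j-2}<c\le u_j$. For each $j$, the first event has probability at most $4w\phi$. Between two upcrossings of the same parity there is a \emph{downcrossing}, an index with $u_j<c\le u_{j-2}$. By (\ref{eq:down}), each index is a downcrossing with probability at most $2w\phi$. There are two parities and at most $2R/w$ bins. The expected number of active bins is therefore at most $2+6w\phi\cdot2R/w$.
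\end{proof}

Let $N_0$ be any bound on the number of iterations of classical policy iteration for the given transition law, valid for all rewards and initial policies. By Lemma~\ref{lem:classical}, one may take $N_0=SA(1+\kappa\ln(\kappa S))$.

\begin{theorem}\label{thm:weight}
Let $\Lambda=S\ln A+\ln\big((1+\beta_0R)/\sigma\big)$. Then
\begin{align*}
\mathbb E[T_1]&\le N_0+O\Big(\kappa\Big(1+\frac{\beta_0R}{\sigma}\Big)(\Lambda+\ln\kappa)\Big),\\
\mathbb E[T_2]&=O\Big(\Big(1+\frac{\beta_0R}{\sigma}\Big)\Lambda\Big).
\end{align*}
\end{theorem}

\begin{proof}
We treat Algorithm~1 and give the changes for Algorithm~2 at the end.

First, we count the iterations whose gain $H_{t+1}-H_t$ lies in $(w^2/(4\kappa),\,w^2/\kappa]$, for a fixed $w$. By (\ref{eq:progress}), each has $\Gamma_t\le w^2$, so $\mu_t$ lies in an active bin. If two of them start in the same bin, then (\ref{eq:diff}) shows that their starting values of $H$ differ by at most $2w^2$. Each raises $H$ by more than $w^2/(4\kappa)$, and $H$ never decreases. So at most $8\kappa+1$ of them start in any one bin. By Lemma~\ref{lem:bins}, their largest number over all runs has expectation at most
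\begin{equation}\label{eq:scale}
(8\kappa+1)(2+12\phi R).
\end{equation}

Second, we exclude an unlikely event. Each difference $Q^d_{f_z}(i,a)-Q^d_{f_z}(i,a')$ is an affine function of $z$. Let $Z$ be the set of zeros of those differences that are not constant. This set does not depend on $c$ and has at most $SA^{S+2}$ elements. On an interval disjoint from $Z$, the Howard step for $f_z$ is the same map $\mathcal D\to\mathcal D$ for every $z$. In particular, a policy that is optimal at one point of the interval is optimal throughout it. Put
\[
\rho=\big(2\phi SA^{3S+2}\big)^{-1}.
\]
By a union bound, the probability that some $z_d=\mu_d+c$ lies within $\rho$ of $Z$ is at most $A^{-S}$. This event contributes at most $1$ to $\mathbb E[T_1]$. From now on, assume that it does not occur.

Third, we show that after a sufficiently small gain the algorithm coincides with classical policy iteration. Suppose that iteration $t$ gains at most $\rho^2/(8\kappa)$. Then $\Gamma_t\le\rho^2/8$. The interval $I=[z_t-\rho,z_t+\rho]$ is disjoint from $Z$, so $V=L_{d^*}$ on $I$ for some policy $d^*$. If $|z-z_t|\le\rho/2$, then every policy $d$ satisfies $L_d\le L_{d^*}$ at both points $z\pm\rho/2$. This gives
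\begin{equation}\label{eq:slope}
|\mu_d-\mu_{d^*}|\le\big(V(z)-L_d(z)\big)/\rho .
\end{equation}
Moreover, (\ref{eq:diff}) gives
\begin{equation}\label{eq:top}
H_{d^*}-H_d=\Gamma_d+(\mu_{d^*}-\mu_d)^2\qquad\text{whenever }z_d\in I .
\end{equation}
It follows that $|\mu_t-\mu_{d^*}|\le\rho/8$ and $H_{d^*}-H_t\le\rho^2/4$.

We claim that $|z_l-z_t|\le\rho/2$ for all $l\ge t$. If this holds for some $l$, then (\ref{eq:top}) gives
\[
V(z_l)-L_{d_{l+1}}(z_l)\le\Gamma_l\le H_{d^*}-H_l\le\rho^2/4 .
\]
By (\ref{eq:slope}), $|\mu_{l+1}-\mu_{d^*}|\le\rho/4$. Hence $|z_{l+1}-z_t|\le3\rho/8$, and the claim follows by induction. All Howard steps from time $t$ on therefore agree with those for the fixed reward $f_{z_t}$. There are at most $N_0$ such iterations.

Finally, we count the iterations before the first such $t$, or all iterations if there is none. Each gains more than $\rho^2/(8\kappa)$. No gain exceeds the range of $H$, which is at most $2cR+R^2\le(c_0+R)^2$. Since $\phi(c_0+R)=(4+8\beta_0R)/\sigma$, these gains are covered by $O(\Lambda+\ln\kappa)$ fixed intervals of the form $(w^2/(4\kappa),w^2/\kappa]$. Summing (\ref{eq:scale}) over them proves the first bound.

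For Algorithm~2, the same argument applies with $\kappa$ replaced by $1$. In the third part, $d_{t+1}$ is optimal at $z_t$ and hence at $z_{t+1}\in I$. So the algorithm stops there, and $N_0$ is replaced by $1$.
\end{proof}

\noindent\textbf{Remark~2.} For fixed $\beta_0$ and $\sigma$, Theorem~\ref{thm:weight} gives $\mathbb E[T_1]=O(S\log S)$ on every $\varepsilon$-uniform MDP. Thus a random change of one percent in $\beta$ removes the exponential runs of Theorem~\ref{thm:exp}, in expectation. Those runs involve no ties and only numbers of polynomial length, so they survive relative changes of size $2^{-\mathrm{poly}(S)}$. Consequently, the factor $1/\sigma$ cannot be replaced by a power of $\ln(1/\sigma)$.

\subsection{Random Rewards}

The coefficient $\kappa$ can be exponentially large in a rapidly mixing MDP, because some policies may almost avoid some states. If the rewards are perturbed instead of the weight, the bound for Algorithm~1 no longer involves $\kappa$.

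\begin{theorem}\label{thm:rewards}
Fix $\beta>0$ and a transition law with $\tau<\infty$. Let the rewards $r(i,a)$ be independent random variables in $[0,1]$ with densities at most $\phi$. Then
\[
\mathbb E[T_1]=O\big((1+1/\beta)^2(\tau\phi SA)^4\big).
\]
\end{theorem}

\begin{proof}
Put $\gamma=1-1/\tau$. By the definition of $\tau$, we can write $p^a(i,\cdot)=\gamma\tilde p^a(i,\cdot)+(1-\gamma)\nu$, with a transition law $\tilde p$ and a fixed distribution $\nu$. Let $v^d_z$ be the $\gamma$-discounted value of $d$ for the law $\tilde p$ and the reward $f_z$. Let $v^*_z$ be the optimal discounted value. Direct substitution shows that $v^d_z$ is a performance potential in the original MDP. Hence the two models have the same advantages and the same Howard steps.

The value after a Howard step is at least the result of applying the Bellman operator to the old value. So the step multiplies $\|v^*_z-v^d_z\|_\infty$ by at most $\gamma$. This norm is also an upper bound on every advantage of $d$. All discounted values have slopes in $[0,2\tau]$ as functions of $z$. Therefore the advantages and $v_z^*-v_z^d$ are $2\tau$-Lipschitz in $z$. Set $\delta=(2\phi SA)^{-2}$.

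First, we count the times at which $e_t=\|v^*_{z_t}-v^{d_t}_{z_t}\|_\infty$ exceeds $\delta/2$. We have
\[
e_{t+1}\le\gamma e_t+2\tau|\mu_{t+1}-\mu_t| .
\]
Since $z_0\in[c,c+1]$, the values of $f_{z_0}$ differ by at most $2(c+1)$, so $e_0\le2\tau(c+1)$. By (\ref{eq:progress}), $\sum_t(\mu_{t+1}-\mu_t)^2\le(c+1)^2$. The triangle inequality for the Euclidean norm of the finite sequence $e=(e_t)$ gives
\[
\|e\|_2\le\gamma\|e\|_2+4\tau(c+1).
\]
Thus $\|e\|_2\le4\tau^2(c+1)$, and at most $64\tau^4(c+1)^2/\delta^2$ times have $e_t>\delta/2$.

Second, we count the remaining times. Call $d$ \emph{$\delta$-stable at $z$} if all its advantages for $f_z$ are at most $\delta$. Fix a grid of $O(\tau/\delta)$ points such that every point of $[c,c+1]$ is within $\delta/(4\tau)$ of the grid. If $e_t\le\delta/2$, then $d_t$ is $\delta$-stable at some grid point. No policy is repeated. It therefore suffices to show that, for each fixed $z$, the expected number of $\delta$-stable policies is at most $3$.

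Fix $d$ and condition on the rewards of the pairs that $d$ uses. The advantage of any other pair is $-(r(i,a)-z)^2$ plus a constant, and these advantages are conditionally independent. Each lies in $[0,\delta]$ with probability at most $2\phi\sqrt\delta=1/(SA)$. The conditional probability that $d$ is $\delta$-stable is thus at most
\[
\prod_{(i,a):\,a\ne d(i)}\Big(\mathbb P\big(Q^d_{f_z}(i,a)<0\big)+\frac1{SA}\Big).
\]
For a set $U$ of pairs not used by $d$, let $E_{d,U}$ be the event that every pair outside $U$ and not used by $d$ has negative advantage. Expanding the product and removing the conditioning gives
\[
\mathbb P(d\text{ is $\delta$-stable})\le\sum_U(SA)^{-|U|}\,\mathbb P(E_{d,U}).
\]
On $E_{d,U}$, formula (\ref{eq:classical}) shows that $d$ is the unique optimal policy among those that avoid $U$. For fixed $U$, these events are therefore disjoint. Summing over $d$ bounds the expected number of $\delta$-stable policies by $\sum_U(SA)^{-|U|}\le(1+1/(SA))^{SA}<3$.
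\end{proof}

\section{An Example Attaining the Bound}\label{sec:example}

For two actions and fixed $\beta_0R$, Theorem~\ref{thm:weight} gives $\mathbb E[T_2]=O(S/\sigma)$ whenever $\sigma\ge2^{-S}$. In this section, we give an example of this order. Its function $V$ is extremely close to a parabola, so the mean moves by almost equal amounts at every iteration.

We start from the sawtooth approximation of the square, as used by \cite{Yarotsky17}. For real $y$, put $\psi_0=y$ and $\psi_{j+1}=|\psi_j|-2^{-j-1}$. If $|y|\le1$, then $|\psi_j|\le2^{-j}$. Define
\[
X_j=y^2-(\psi_j-2^{-j})^2,\qquad Y_j=y^2-(\psi_j+2^{-j})^2 .
\]
Then $X_0=2y-1$, $Y_0=-2y-1$, and
\begin{equation}\label{eq:parabola}
X_{j+1}=\max(X_j,Y_j),\qquad Y_{j+1}=y^2-\psi_j^2=\tfrac12(X_j+Y_j)+4^{-j}.
\end{equation}

Let $\alpha=1/10$ and $p_j=4^{-j-1}$. Define $\theta_0,\dots,\theta_n$ by $\theta_n=\alpha^2$ and $\theta_{j+1}=(1-p_j)\theta_j$. Since $\sum_jp_j\le1/3$, all of them lie in $[\alpha^2,3\alpha^2/2]$.

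The MDP has reward states $o_{-1},o_0,o_1$, with rewards $-1,0,1$, and states $\mathsf x_j,\mathsf y_j$ with reward $0$ for $0\le j\le n$. A \emph{coin toss} means a move to $o_1$ or $o_{-1}$ with equal probabilities. The transitions are as follows.
\begin{itemize}
\item From $\mathsf x_0$ and $\mathsf y_0$, the chain moves to a random reward state. Its reward has mean $\pm\theta_0/\alpha$ and second moment $\frac12\pm\theta_0/\alpha$, with the plus sign for $\mathsf x_0$. Such distributions exist because $\theta_0/\alpha\le0.15$.
\item From $\mathsf x_{j+1}$, with probability $1-p_j$ the chain moves to $\mathsf x_j$ or $\mathsf y_j$, as selected by the action. Otherwise it makes a coin toss.
\item From $\mathsf y_{j+1}$, it moves to each of $\mathsf x_j$ and $\mathsf y_j$ with probability $(1-p_j)/2$, and to $o_0$ with probability $\theta_{j+1}4^{-j}\le p_j$. Otherwise it makes a coin toss.
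\item From a reward state, it moves to $\mathsf y_n$ with probability $\iota$ and to a uniformly chosen state with probability $\iota^2$. Otherwise it stays.
\end{itemize}
This MDP has $S=2n+5$ states and satisfies Assumption~1 for small $\iota>0$.

\begin{theorem}\label{thm:tight}
Let $\beta$ be uniform on $[1,1+\sigma]$, where $2^{-n/2}\le\sigma\le1/10$. If $\iota$ is sufficiently small, then $\mathbb E[T_2]=\Theta(S/\sigma)$ on this MDP.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:weight}. For the lower bound, first regard the reward states as terminal, with payoff $f_z$. A coin toss then has expected payoff $-1$. Put $y=(z-\frac12)/\alpha$ and $b=1+1/(2\theta_0)$. By (\ref{eq:parabola}) and induction, the optimal expected payoffs from $\mathsf x_j$ and $\mathsf y_j$ are $\theta_j(X_j+b)-1$ and $\theta_j(Y_j+b)-1$. The payoff from $\mathsf y_n$ is thus
\[
(z-\tfrac12)^2+C-\alpha^2\psi_{n-1}^2
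\]
for a constant $C$.

As $\iota\to0$, the stationary reward distribution of each policy tends to its terminal distribution from $\mathsf y_n$. Put $h=\alpha2^{1-n}$. For small $\iota$ we therefore have
\begin{align*}
V(z)&\le(z-\tfrac12)^2+C+h^2&&\text{for }|z|\le2,\\
V(z)&\ge(z-\tfrac12)^2+C-2h^2&&\text{for }|z-\tfrac12|\le\alpha .
\end{align*}
Let $d$ be optimal at a point $z$ with $|z-\frac12|\le\alpha$. The function $z'\mapsto(z'-\frac12)^2+C-L_d(z')$ equals $(z'-\frac12-\mu_d)^2$ plus a constant. It is at least $-h^2$ at $z'=\frac12+\mu_d$ and at most $2h^2$ at $z$. Hence $|z-\frac12-\mu_d|\le2h$.

Put $u=\frac12-c$. We have shown that Algorithm~2 satisfies
\[
|\mu_{t+1}-(\mu_t-u)|\le2h\qquad\text{whenever }|\mu_t-u|\le\alpha .
\]
Start at a policy that is optimal at $z=\frac12$, so that $|\mu_0|\le2h$. Suppose that $4h\le u\le\sigma/4$. As long as the condition above holds, each iteration lowers the mean by an amount between $u/2$ and $3u/2$, and $|\mu_t-u|\le\frac32u(t+1)$. There are thus at least $\lfloor2\alpha/(3u)\rfloor\ge\alpha/(3u)$ iterations. The density of $u$ is at least $2/\sigma$ on $[0,\sigma/4]$. Therefore
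\[
\mathbb E[T_2]\ge\frac{2\alpha}{3\sigma}\ln\frac{\sigma}{16h}=\Omega(n/\sigma).\qedhere
\]
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

Mean-variance policy iteration differs from classical policy iteration only in feeding the current mean back into the reward. This feedback is enough to produce exponential runs and PSPACE-complete behavior on MDPs with nearly uniform transitions. It is also fragile. The weight $\beta$ enters the iteration only as a shift of the mean, and a random shift leaves, on average, few places where progress can be slow. This gives a rigorous form of the expectation in \cite{Xia20} that the two algorithms converge alike.

Our upper bounds concern the time to termination. They do not assert that the final policy is globally optimal. The exponents in Theorem~\ref{thm:rewards} have not been optimized, and we do not know whether Algorithm~1 has a polynomial bound when only $\beta$ is random and only $\tau$ is bounded. Another question is whether Theorem~\ref{thm:weight} extends to criteria that feed back several statistics, such as those involving higher moments.

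\end{document}
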